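# Explaining Preferences by Three Patterns Is Hard for Every Large Proper Hereditary Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

An electorate is explained by $k$ patterns if it can be split into $k$ groups, each with preferences in a given restricted domain. The complexity of finding such a split has so far been studied for particular domains. We show that for $k\ge3$ hardness follows from the size of the domain. Let $X$ be any hereditary domain that excludes at least one profile and is *large*, meaning that the number of distinct votes in its $m$-candidate profiles is not bounded by a polynomial in $m$. We prove that partitioning the voters into $k$ profiles from $X$ is NP-hard for every fixed $k\ge3$. For the same domains, the minimum number of groups and the maximum size of one group are NP-hard to approximate within $n^{1-\varepsilon}$, where $n$ is the number of voters. A special case answers a question of Kraiczy and Elkind on caterpillar group-separable preferences.

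If either largeness or $k\ge3$ is dropped, every complexity within NP occurs, even for domains with finitely many forbidden minors. For each $k\ge2$, every problem in NP is polynomial-time Turing equivalent to the $k$-partition problem of such a domain of polynomial size. For $k=2$ the domain can instead be chosen to be large.

## 1 Introduction

A town asks its residents to rank proposals for a disused harbor. Three analysts study the ballots, and all of them suspect that the residents fall into three camps. Ingrid thinks that each camp arranges the proposals along its own axis, such as cost or distance from the old town. Jamal thinks that each camp follows its own decision tree. Keiko thinks that each camp goes through the proposals in its own order, with every member placing the current proposal in the best or the worst position still free.

Ingrid and Jamal face NP-hard problems [Erdélyi et al., 2017; Kraiczy and Elkind, 2022]. Keiko's hypothesis corresponds to caterpillar group-separable preferences. Kraiczy and Elkind observe that the known reductions fail for this domain, and leave open whether it admits an efficient algorithm. More generally, an analyst may hope that some notion of structure, perhaps one not yet invented, allows many different opinions within a camp while keeping the camps easy to find. We show that no hereditary notion achieves this, unless P = NP.

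**Our Contribution.** Call a domain *proper* if it excludes some profile. Call it *small* if its profiles have polynomially many distinct votes, and *large* otherwise. Our main result (Theorem 2) is that partitioning voters into $k\ge3$ groups is NP-hard for every large proper hereditary domain. The domain may have infinitely many forbidden minors, and need not even be decidable. The proof also covers some small domains, such as two-crossing preferences. It yields strong inapproximability as well, and hence NP-hardness of voter deletion, for all these domains (Theorem 3).

We then show that the remaining cases admit no dichotomy between P and NP-complete, unless P = NP (Theorem 4). For proper domains with finitely many forbidden minors the picture is as follows, with complexities taken up to polynomial-time Turing equivalence.

| | $k=2$ | each fixed $k\ge3$ |
|---|---|---|
| large domains | every complexity in NP occurs | always NP-complete |
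| small domains | every complexity in NP occurs | every complexity in NP occurs |

The difficulty in Theorem 2 is that hardness does not automatically pass from a domain to a bigger one, since the bigger domain may accept all the gadgets. We first find one of three explicit families inside the domain. We then enlarge this family step by step until it leaves the domain, and build the reduction at that point.

**Related Work.** Hardness for $k\ge3$ was proved for single-peaked preferences by Erdélyi et al. [2017], and for group-separable and best-, medium-, worst- and value-restricted preferences by Kraiczy and Elkind [2022]. Polynomial-time algorithms for $k=2$ are due to Jaeckle et al. [2018], Yang [2020], and Kraiczy and Elkind [2022]. Bredereck et al. [2016] prove hardness of voter deletion for several specific domains. General algorithms for domains with finitely many forbidden minors are given by Elkind and Lackner [2014] for deletion, and by Faliszewski et al. [2026] for swap distance.

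Our results are in the spirit of general hardness theorems for hereditary graph properties [Lewis and Yannakakis, 1980; Farrugia, 2004]. The use of Ramsey bounds in Theorem 3 follows Lund and Yannakakis [1993] and Feige and Kogan [2005]. Theorem 1 is a counterpart of the growth dichotomy for permutation classes [Kaiser and Klazar, 2003; Huczynska and Vatter, 2006], where similar families appear, and its proof uses standard Ramsey-theoretic canonization. Theorem 4 builds on a theorem of Feder and Vardi [1998].

## 2 Preliminaries

A *ranking*, or *vote*, is a linear order on a finite set of candidates. A *profile* is a list of votes over the same candidates, and a *subprofile* is obtained by deleting votes and candidates. The *distance* $\operatorname{dist}(u,v)$ is the number of candidate pairs on which the rankings $u$ and $v$ disagree.

A *domain* is a class of profiles closed under renaming candidates and reordering votes. It is *hereditary* if it is closed under taking subprofiles. A hereditary domain $X$ has *finitely many forbidden minors* if, for some constant $c$, every profile outside $X$ has a subprofile outside $X$ with at most $c$ votes and $c$ candidates.

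**Definition 2.1.** Let $s_X(m)$ be the maximum number of distinct votes in an $m$-candidate profile from $X$. The domain $X$ is *small* if $s_X$ is bounded by a polynomial, and *large* otherwise. It is *proper* if some profile does not belong to it.

> **$X$ Voter $k$-Partition**
> **Input:** A profile $P$.
> **Question:** Can the votes of $P$ be divided into $k$ possibly empty parts, each of which belongs to $X$?

This problem is in NP whenever $X$ has finitely many forbidden minors.

We use the following theorem of Nešetřil and Rödl [1977] and Abramson and Harrington [1978]. Let $A$ and $B$ be finite linearly ordered structures over a finite relational signature, and let $c\in\mathbb N$. Then there is a finite linearly ordered structure $C$ such that, however the induced copies of $A$ in $C$ are colored with $c$ colors, some induced copy of $B$ has all its copies of $A$ colored alike.

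A *triple* of a 0/1 matrix consists of a row and two columns $i<j$. Submatrices keep the order of rows and columns.

**Proposition 1.** *For every 0/1 matrix $M$ and every $c$ there is a 0/1 matrix $M'$ with the following property. For every $c$-coloring of the triples of $M'$, there is a submatrix equal to $M$ in which the color of a triple depends only on its ordered pair of entries.*

*Proof.* View a matrix as an ordered structure on its rows followed by its columns, with a unary relation marking rows and a binary relation marking 1-entries. Conversely, every ordered structure with this signature defines a matrix. Apply the theorem four times, once for each pair of entries. ∎

## 3 Three Unavoidable Patterns

**Definition 3.1.** For a 0/1 matrix $M$ with $\ell$ columns we define three profiles, each with one vote per row.

- The *swap profile* $\mathsf{Sw}(M)$ has candidates $a_1,b_1,\dots,a_\ell,b_\ell$. Every vote ranks $\{a_1,b_1\}\succ\dots\succ\{a_\ell,b_\ell\}$, and ranks $a_j\succ b_j$ exactly when its $j$-th entry is 0.
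- The *riffle profile* $\mathsf{Ri}(M)$ has candidates $a_1,\dots,a_\ell$. A vote lists the candidates with entry 0 by increasing index, followed by those with entry 1 by increasing index.
- The *caterpillar profile* $\mathsf{Ca}(M)$ is defined like $\mathsf{Ri}(M)$, except that the candidates with entry 1 are listed by decreasing index.

**Theorem 1.** *For every large hereditary domain $X$ there is an $\mathsf F\in\{\mathsf{Sw},\mathsf{Ri},\mathsf{Ca}\}$ such that $\mathsf F(M)\in X$ for all $M$.*

*Proof.* A profile *shatters* a set of candidate pairs if every way of orienting these pairs occurs in some vote. If no profile in $X$ shattered more than $d$ pairs, the Sauer–Shelah lemma would give $s_X(m)=O(m^{2d})$. So arbitrarily large sets are shattered. A graph with many edges contains a large matching or a large star. Hence profiles in $X$ shatter arbitrarily large matchings or arbitrarily large stars. Fix a case that occurs.

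It follows that every matrix $M$ has a *realization* in $X$. This is a profile with one vote per row and candidates $a_j,b_j$ for each column $j$, in which a vote ranks $a_j\succ b_j$ exactly when its $j$-th entry is 0. In the matching case all these candidates are distinct. In the star case the $a_j$ are distinct, and all the $b_j$ are one further candidate. (If $M$ has equal rows, append columns that separate them, and afterwards delete the extra candidates.)

Color each triple $(v,i,j)$ by the way vote $v$ orders the roles $a_i,b_i,a_j,b_j$. A *rule* assigns a color to each pair of entries. By Proposition 1 and heredity, every matrix has a realization in $X$ that follows some rule. There are finitely many rules, and any finitely many matrices are submatrices of a single one. Therefore one rule works for all matrices. Fix it.

Put $f(x,y)=+$ if this rule ranks $a_i\succ a_j$ when columns $i<j$ have entries $x,y$, and put $f(x,y)=-$ otherwise.

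**Case 1: $f(0,1)\ne f(1,0)$.** Then the candidates $a_j$ with one entry always precede those with the other entry. Each of the two groups is sorted by index, in the directions given by $f(0,0)$ and $f(1,1)$. Delete the candidates $b_j$. After complementing the matrices and reversing their column order if necessary, we obtain all riffle profiles or all caterpillar profiles. The star case always falls under Case 1, because the center of the star separates the two groups.

**Case 2: $f(0,1)=f(1,0)$.** We are in the matching case. Transitivity for the rows $(0,1,0)$ and $(1,0,1)$ shows that $f$ is constant. Reversing the column order if necessary, assume $f=+$. Define $g$ in the same way for the candidates $b_j$. If $g(0,1)\neq g(1,0)$, we finish as in Case 1, so assume that $g$ is constant too.

If $g=-$, the row $(1,0)$ gives the cycle $b_1\succ a_1\succ a_2\succ b_2\succ b_1$. Thus $g=+$. For all $x,y$, the row $(x,0,y)$ now gives $a_1\succ a_2\succ b_2\succ b_3$, and the row $(x,1,y)$ gives $b_1\succ b_2\succ a_2\succ a_3$. So the rule always ranks both candidates of an earlier column above both candidates of a later one. We obtain all swap profiles. ∎

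Our reductions need much less than this conclusion.

**Definition 3.2.** A 0/1 matrix is *sparse* if each column is constant apart from at most one entry. A domain $X$ is *flexible* if there is an $\mathsf F\in\{\mathsf{Sw},\mathsf{Ri},\mathsf{Ca}\}$ such that $\mathsf F(M)\in X$ for all sparse $M$.

## 4 Partitioning Voters into Three or More Groups

We can now state our main result.

**Theorem 2.** *Let $X$ be a proper hereditary domain that is large or, more generally, flexible. Then $X$ Voter $k$-Partition is NP-hard for every $k\ge3$.*

The single-peaked, group-separable, and best-, medium-, worst- and value-restricted domains are large, so Theorem 2 contains the earlier hardness results for voter partition. Here are some further instances.

**Corollary 1.** *For every $k\ge3$, voter $k$-partition is NP-hard for caterpillar group-separable profiles, for profiles single-peaked on a circle, and for $c$-crossing profiles with any fixed $c\ge2$.*

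Indeed, all these domains are proper and hereditary, and the first two are large. A profile is $c$-crossing if its votes can be ordered so that each candidate pair changes its order at most $c$ times. For sparse $M$, the profile $\mathsf{Sw}(M)$ is two-crossing in every order.

The core of the proof is the following lemma. We write $K_{p}(t)$ for the complete $p$-partite graph with $t$ vertices in each part.

**Lemma 1.** *Let $X$ be a flexible proper hereditary domain. There are integers $q,t,r\ge1$ and a polynomial-time algorithm that maps a graph $G$ to a profile $P(G)$, with one vote per vertex, such that for every $U\subseteq V(G)$:*

1. *if $G[U]$ is $q$-colorable, then the votes of $U$ form a profile in $X$;*
2. *if $G[U]$ has a subgraph $K_{q+1}(t)$, then they do not.*

*The number of candidates is at most a constant times the number of cliques of size at most $r$ in $G$.*

*Proof.* Let $\mathsf F$ witness flexibility. Fix a profile $Q\notin X$, with candidate set $B$.

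**Step 1: States and arrays.** A *state* is a pair $(\alpha,\beta)$ of sequences that together list each element of $B$ exactly once. We define a graph on the states.

- If $\mathsf F=\mathsf{Sw}$, we allow only states with $\beta$ empty. Two states are adjacent if they differ by a swap of neighboring candidates.
- Otherwise, two states are adjacent if one arises from the other by removing a candidate from one sequence and inserting it anywhere in the other sequence.

In both cases the graph is finite and connected. Let $\Delta\ge1$ bound its diameter. In this proof, distances refer to this graph.

An *array* is a matrix of states. An array with $\ell$ columns defines a profile over $\ell$ disjoint copies of $B$, one per column. The row $(\alpha_1,\beta_1),\dots,(\alpha_\ell,\beta_\ell)$ gives the vote $\alpha_1\cdots\alpha_\ell$ followed by $\beta_1\cdots\beta_\ell$, where the whole second sequence is reversed if $\mathsf F=\mathsf{Ca}$. Call the array *good* if this profile is in $X$, and *bad* otherwise.

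Deleting rows or columns, or reordering rows, preserves goodness. The one-column array with entries $(v,\varnothing)$, for the votes $v$ of $Q$, is bad.

**Step 2: Locating the boundary of $X$.** Call a column *$D$-sparse* if there are states $o,s$ at distance at most $D$ such that all entries equal $o$, except possibly one that equals $s$.

We claim that every array with 1-sparse columns is good. If $\mathsf F=\mathsf{Sw}$, its profile is a subprofile of a sparse swap profile: a candidate involved in no swap is obtained from a constant column by deleting its partner.

In the other two cases, two adjacent states have the form
$$(\alpha' c\,\alpha'',\ \beta'\beta'')\qquad\text{and}\qquad(\alpha'\alpha'',\ \beta' c\,\beta'').$$
All four sequences are subsequences of the list $\alpha'\beta' c\,\alpha''\beta''$. For a constant column with state $(\alpha,\beta)$, use the list $\alpha\beta$. Concatenate these lists over all columns and index the candidates in this order. The profile is then $\mathsf F(M)$, where $M$ records which candidates lie in the second sequence of their state. This matrix is sparse, which proves the claim.

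Let $D\in\{1,\dots,\Delta\}$ be maximum such that all arrays with $D$-sparse columns are good. Then:

$(*)$ There is a bad array in which, for each column, all entries are within distance $D$ of a single state.

If $D=\Delta$, take the array representing $Q$. Otherwise, take a bad array with $(D+1)$-sparse columns. Since $D+1\le2D$, two states at distance at most $D+1$ are both within distance $D$ of some state. Fix an array as in $(*)$, and let $r$ be its number of rows.

**Step 3: Safe graphs.** Let $G$ be a graph. A column indexed by $V(G)$ is *$G$-local* if there are a state $o$ and a clique $K$ with $|K|\le r$ such that all entries outside $K$ equal $o$ and all entries in $K$ are within distance $D$ of $o$. Call $G$ *safe* if every array with $G$-local columns is good.

Restricting a $G$-local column to $U$ gives a $G[U]$-local column. If $H$ is a subgraph of $G$, then every $H$-local column extends to a $G$-local one, by giving the state $o$ to the new vertices. Hence a graph with an unsafe subgraph is unsafe.

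Edgeless graphs are safe, because their local columns are $D$-sparse. The complete graph $K_r$ is unsafe by $(*)$. So there is a largest $q$ such that all $q$-colorable graphs are safe, and $1\le q<r$. Some $(q+1)$-colorable graph is unsafe, so $K_{q+1}(t)$ is unsafe for some $t$. Fix a bad array $A$ with $K_{q+1}(t)$-local columns, and let $R$ be its number of columns.

**Step 4: The construction.** Given $G$, list all $G$-local columns and repeat the entire list $R$ times. Let $P(G)$ be the profile of the resulting array. Each clique of size at most $r$ contributes a constant number of columns. All objects fixed above are finite and depend only on $X$, so the construction takes polynomial time.

If $G[U]$ is $q$-colorable, then it is safe, and property 1 follows. Suppose that $G[U]$ contains a copy of $K_{q+1}(t)$. For each $j\le R$, choose from the $j$-th repetition of the list a column that extends the $j$-th column of $A$ on this copy. These columns, restricted to the copy, form $A$ up to the order of rows. This proves property 2. ∎

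*Proof of Theorem 2.* By Theorem 1 we may assume that $X$ is flexible. Take $q$ and $t$ from Lemma 1. We reduce from graph $k$-coloring; the construction is valid for every $k\ge2$.

Given a graph $G$, build $G'$ as follows. Start with a clique $Z$ on $kq$ vertices. For every $k$-element set $T\subseteq Z$, add a copy $G_T$ of $G$ and join all its vertices to $Z\setminus T$. Obtain $G''$ by replacing each vertex of $G'$ with an independent set of $kt$ vertices, its *cloud*, and each edge with a complete bipartite graph. Output $P(G'')$.

Suppose that $G$ is $k$-colorable. Give the vertices of $Z$ distinct colors, and color each $G_T$ properly with the colors of $T$. This yields a proper $kq$-coloring of $G'$, and hence of $G''$. Divide the colors into $k$ sets of size $q$. By property 1, the corresponding $k$ groups of voters belong to $X$.

Conversely, suppose that $P(G'')$ is partitioned into $k$ profiles from $X$. Label each vertex of $G'$ with a part that contains at least $t$ voters of its cloud. By property 2, no clique of $q+1$ vertices in $G'$ has a single label. Hence each label occurs exactly $q$ times in $Z$.

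Choose $T\subseteq Z$ with one vertex of each label. If both ends of an edge of $G_T$ had the same label, they would form such a clique with the $q-1$ vertices of $Z\setminus T$ that carry this label. So the labels properly $k$-color $G_T$. ∎

The same construction has two further consequences.

**Corollary 2.** *Let $X$ be as in Theorem 2.*

1. *For every $k\ge2$, the profiles that can be partitioned into $k$ profiles from $X$ cannot be characterized by finitely many forbidden minors.*
2. *For every $k\ge3$, assuming the Exponential Time Hypothesis, $X$ Voter $k$-Partition with $n$ votes and $m$ candidates cannot be solved in time $2^{o(n+m)}$.*

*Proof.* (1) Given $c$, let $G$ be an odd cycle of length greater than $c$, completely joined to $K_{k-2}$. Then $G$ is not $k$-colorable, so $P(G'')$ has no $k$-partition. Any $c$ voters miss the cloud of some cycle vertex in each $G_T$. They therefore induce a $kq$-colorable graph, and their votes have a $k$-partition.

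(2) Under the hypothesis, 3-coloring of $N$-vertex graphs of maximum degree four cannot be solved in time $2^{o(N)}$ [Cygan et al., 2017]. Let $G$ be such a graph completely joined to $K_{k-3}$. Then $G''$ has $O(N)$ cliques, so $n+m=O(N)$. ∎

Approximate explanations are also hard to find.

**Theorem 3.** *Let $X$ be as in Theorem 2 and let $\varepsilon>0$. For profiles with $n$ votes, each of the following is NP-hard to approximate within $n^{1-\varepsilon}$:*

- *the maximum number $\mu$ of votes that form a profile in $X$;*
- *the minimum number $\kappa$ of parts in a partition into profiles from $X$.*

*In particular, deleting a minimum number of voters to reach $X$ is NP-hard.*

*Proof.* For every $\delta>0$ it is NP-hard to distinguish $n$-vertex graphs with independence number $\alpha(G)\le n^\delta$ from those with $\alpha(G)\ge n^{1-\delta}$. The same holds for the chromatic number $\chi(G)$ [Zuckerman, 2007].

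Consider $P(G)$ and put $h=(q+1)t$. By Lemma 1, independent sets give profiles in $X$, and every set of voters that gives a profile in $X$ induces a $K_h$-free graph. By the Erdős–Szekeres bound on Ramsey numbers, a $K_h$-free graph on $s$ vertices has an independent set of size at least $s^{1/h}/2$. Thus
$$\alpha(G)\le\mu\le(2\alpha(G))^h .$$

Similarly, any $s$ vertices of $G$ include an independent set of size at least $(s/\kappa)^{1/h}/2$. Removing such sets one after another gives
$$\kappa\le\chi(G)=O\big(\kappa^{1/h}n^{1-1/h}\log n\big).$$
So $\chi(G)\ge n^{1-\delta}$ implies $\kappa\ge n^{1-h\delta-o(1)}$. For both quantities we obtain a gap of $n^{1-(h+1)\delta-o(1)}$, and it suffices to take $\delta<\varepsilon/(h+1)$. ∎

## 5 Small Domains and Two Groups

We now show that outside the scope of Theorem 2 the problem can be exactly as hard as any prescribed problem in NP.

**Theorem 4.** *For every $L\in\mathrm{NP}$ and every $k\ge2$ there is a small domain $X$ with finitely many forbidden minors such that $X$ Voter $k$-Partition is polynomial-time Turing equivalent to $L$. For $k=2$ there is also a large proper domain with finitely many forbidden minors for which this holds.*

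Ladner's theorem [1975] gives the following consequence.

**Corollary 3.** *If $\mathrm P\ne\mathrm{NP}$, then for every $k\ge2$ some domain with finitely many forbidden minors has a voter $k$-partition problem that is neither in P nor NP-hard.*

Feder and Vardi [1998] prove that every problem in NP is polynomial-time equivalent to a problem in monotone monadic SNP with inequality. Such a problem $\Pi$ can be written in the following form. We fix a finite relational signature, $p$ colors, and a finite set $\mathcal F$ of finite nonempty structures with colored elements. The question is whether the elements of an input structure can be colored so that no member of $\mathcal F$ has an injective, color-preserving homomorphism into it.

Fix such a problem $\Pi$ for $L$. By adding unused predicates, we may assume that $p\ge2$ and that the signature has a unary symbol $\mathrm{Elt}$ that does not occur in $\mathcal F$.

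### 5.1 Votes that state facts

A *relational fact* is an expression $R(x_1,\dots,x_j)$, where $R$ is in the signature and the $x_i$ are candidates. A *color fact* assigns one of the $p$ colors to a candidate. A set of facts is *consistent* if it gives no candidate two colors, and does not contain all the relational and color facts of an injective image of a member of $\mathcal F$.

Let $o$ and $v$ be rankings, and join two candidates whenever $o$ and $v$ disagree on them. The components of this graph are intervals of $o$. We call the components with more than one candidate the *windows* of $v$. The *shape* of $v$ is the sequence of permutations that it performs on its windows, from top to bottom.

There are at least $2^{e-1}$ single-window shapes with $e$ inversions, namely the products of the $e$ adjacent transpositions of $e+1$ items, each used once. So for fixed $s$, the number of shapes with $d$ inversions and $s$ windows, each of size at least three, tends to infinity with $d$.

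A fact involving the distinct candidates $y_1\succ_o\dots\succ_o y_s$ is determined by these candidates and one of finitely many *labels*. The label specifies the relation symbol or color, and which $y_i$ fills which argument. Fix a sufficiently large $d$ and assign distinct shapes to the labels. Each shape has exactly $d$ inversions, and a label with $s$ candidates gets $s$ windows, each of size at least three.

We say that $v$ *states* the fact relative to $o$ if $v$ has the shape of its label and the windows of $v$ begin, in $o$, at $y_1,\dots,y_s$. Given $o$, a ranking states at most one fact, and a fact is stated by at most one ranking. Each window of such a ranking has at most $d+1$ candidates. We need two more properties.

**(A)** *Suppose $\operatorname{dist}(o,v)\le d$. After restriction to a candidate set $C'$, the vote $v$ states a fact if and only if it stated this fact before and $C'$ contains all its windows.*

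Indeed, stating a fact requires $d$ disagreements, so none of them can be lost.

**(B)** *Suppose $v$ states a fact relative to $o$, and $\operatorname{dist}(o',v)\le d$ for some $o'\ne o$. Then $o$ and $o'$ disagree on at most $2d$ pairs, and a window of $v$ contains one of these pairs.*

The first claim is the triangle inequality. If the second failed, we would have $\operatorname{dist}(o',v)=d+\operatorname{dist}(o,o')>d$.

### 5.2 The domain

A *certificate* for a profile is a tuple of rankings of its candidates, of one of three types.

- A *free certificate* $(o,o')$ requires every vote to be within distance $d$ of $o$ or $o'$.
- A *checker* $(o;e_1,e_2,e_3)$ calls a vote *exempt* if it equals some $e_i$. The other votes must be within distance $d$ of $o$, and the facts they state relative to $o$ must form a consistent set.
- A *store* $(o;e_1,\dots,e_5)$ defines exempt votes in the same way. The other votes must be within distance $d$ of $o$. Relative to $o$, they must state no relational fact, and must not give all $p$ colors to any one candidate.

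In the last two types we call $o$ the *center*. Let $X$ consist of the profiles that have a certificate. The idea is that a store must leave at least one color of each element to a checker, which then verifies the coloring.

We have $s_X(m)=O(m^d)$, so $X$ is small. Every profile with at most six distinct votes has a store. By (A), restricting a certificate gives a certificate for the corresponding subprofile, so $X$ is hereditary.

**Lemma 2.** *The domain $X$ has finitely many forbidden minors.*

*Proof.* We use a bounded search over reversed pairs, similar to the one in the swap-distance algorithm of Faliszewski et al. [2026]. Two observations are needed.

First, if a tuple of rankings is not a certificate of a given type, then it already fails on a subprofile of bounded size. Keep a bounded set of offending votes. For each, keep a pair that distinguishes it from each $e_i$, and either its windows or $d+1$ pairs witnessing each excessive distance.

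Second, a nonempty profile in $X$ has a certificate in which every ranking is within distance $d$ of some vote. A ranking without this property is not used, and can be replaced by any vote.

Now let $P\notin X$, and choose a maximal set $A$ of votes at pairwise distances greater than $2d$. If $|A|\ge7$, keep seven of them and $2d+1$ disagreements for every two. This bounded subprofile has no certificate, since a certificate has at most six rankings and every vote must be within distance $d$ of one of them. So assume $|A|\le6$.

For each certificate type, with $j\le6$ rankings, and each $(a_1,\dots,a_j)\in A^j$, build a tree of depth at most $18d+1$. Its nodes are tuples $(J_1,\dots,J_j)$ of sets of candidate pairs, all empty at the root. At a node, let $\tau_i$ be the tournament obtained from $a_i$ by reversing the pairs in $J_i$. Choose a *witness* as follows. If some $\tau_i$ is not transitive, take a cyclic triple. Otherwise, take a bounded subprofile of $P$ on which $(\tau_1,\dots,\tau_j)$ fails. The children of the node are obtained by adding to one $J_i$ one new pair of candidates from the witness.

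Let $P'$ consist of $A$ and all witness votes, restricted to all witness candidates, over all these trees. Its size is bounded independently of $P$.

Suppose that $P'$ has a certificate $(o_1,\dots,o_j)$. By the second observation and the maximality of $A$, we may assume that each $o_i$ is within distance $3d$ of the restriction of some $a_i\in A$. In the corresponding tree, call a node *correct* if, for every $i$, the rankings $o_i$ and $a_i$ disagree on all pairs in $J_i$. The root is correct, and correct nodes have depth at most $18d$.

At a correct node, some $o_i$ must differ from $\tau_i$ on a pair of witness candidates. This pair is not in $J_i$, so $o_i$ and $a_i$ disagree on it. Thus every correct node has a correct child, which is impossible. Hence $P'\notin X$. ∎

### 5.3 The two reductions

**Lemma 3.** *The problem $\Pi$ reduces in polynomial time to $X$ Voter $k$-Partition.*

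*Proof.* Structures with at most $12kd$ elements are handled by brute force. Given a bigger one, make $\mathrm{Elt}$ hold for every element.

The ranking $o$ lists the elements, each followed by $d$ new candidates. It ends with $6k-4$ blocks of $2d+2$ further candidates each. The profile has two kinds of votes.

- The *regular* votes state, relative to $o$, all relational facts of the structure and all $p$ color facts for each element.
- For each block, an *outlier* reverses this block and otherwise agrees with $o$.

Each outlier is at distance greater than $2d$ from $o$ and from every other vote.

Suppose that the structure has a valid coloring. A checker with center $o$ takes the relational votes, the votes for the chosen colors, and three outliers. A store with center $o$ takes the other regular votes and five outliers. The remaining $6(k-2)$ outliers form $k-2$ parts of size six.

Conversely, fix a partition into $k$ parts and a certificate for each. Define the *waste* of a part as six minus its number of outliers. A ranking within distance $d$ of an outlier is not within distance $d$ of any other vote. Hence wastes are nonnegative, and they sum to 4. Moreover, a part containing a regular vote has waste at least 5 if its certificate is free, at least 3 if it is a checker, and at least 1 if it is a store. In particular, no free part contains a regular vote.

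For an element $x$, let $V_x$ consist of the votes stating $\mathrm{Elt}(x)$ or a color of $x$. Windows belonging to different elements are disjoint. By (B), each ranking other than $o$ is within distance $d$ of a vote in $V_x$ for at most $2d$ elements $x$. The certificates contain at most $6k$ rankings. So for some $x$, no ranking in them other than $o$ is within distance $d$ of a vote in $V_x$. Each vote of this $V_x$ is therefore non-exempt and lies in a part with center $o$.

The vote stating $\mathrm{Elt}(x)$ must lie in a checker. This part contains at most one color vote of $x$. As $p\ge2$, another part with center $o$ contains a color vote of $x$. Its waste is at most 1, so it is a store.

These two parts use up all the waste. Thus they contain all regular votes, and their three and five exempt rankings are outliers. The checker consequently contains all relational facts and a color for each element. Since these facts are consistent, the coloring is valid. ∎

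**Lemma 4.** *$X$ Voter $k$-Partition can be solved in polynomial time with an oracle for $\Pi$.*

*Proof.* Repeated votes are irrelevant, so remove them. Two parts with checkers can be replaced by a free part, holding their non-exempt votes, and a store, holding their at most six exempt votes. So it suffices to look for partitions with at most one checker.

We may assume that all rankings in the certificates are within distance $d$ of input votes. There are polynomially many such choices of $k$ certificates, and we try them all.

Fix a choice. First remove every vote that some part accepts unconditionally. These are the exempt votes, the votes covered by a free certificate, and the votes within distance $d$ of a center that state no fact relative to it. A remaining vote is *eligible* for the checker if it states a fact relative to its center. It is eligible for a store if it states a color fact relative to its center. If some vote is eligible nowhere, discard this choice.

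Suppose that a vote is eligible for two parts with different centers. One of them is a store, so the vote has a single window relative to that center. By (B), this window contains one of at most $2d$ pairs determined by the two centers. Hence only a bounded number of votes are eligible at different centers. We try all ways of allotting each of them to one center.

The problem now splits into independent problems, one per center. Let $\Phi$ be the set of facts stated by the votes allotted to a center.

- If only one part has this center, we check its condition directly.
- If at least two stores have this center, the answer is positive. One store takes the facts with color 1 and another takes the other color facts. Any relational facts go to the checker, where they are consistent because no candidate has a color.
- Otherwise, the center has one checker and one store. Form the structure whose elements are the candidates that have all $p$ colors in $\Phi$, with the relational facts of $\Phi$ among them. The checker must take all relational facts and a color for each of these elements. The store can take everything else, and giving the checker more facts never helps. So the answer is positive exactly when this structure is a yes-instance of $\Pi$, which we ask the oracle. ∎

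*Proof of Theorem 4.* Lemmas 2–4 prove the first statement.

For the second, let $k=2$. Let $S$ be the domain of profiles in which no two votes disagree on two pairs that share a candidate. It is defined by forbidden minors with two votes and three candidates, and it contains all swap profiles. So $X'=X\cup S$ is large. It has finitely many forbidden minors, because bounded witnesses against $X$ and against $S$ can be combined.

In the profile of Lemma 3, a part from $S$ contains at most one outlier, and so has waste at least 5. No such part can occur. Hence that reduction remains correct for $X'$. The eight outliers form a profile outside $X'$, so $X'$ is proper.

For the converse reduction, partitions with both parts in $X$ are handled by Lemma 4. Partitions with both parts in $S$ are found by testing whether the graph of conflicting pairs of votes is bipartite.

For a partition with one part of each kind, try all certificates for the part in $X$. Give this part the votes that it accepts unconditionally, and give the votes that it cannot accept to the part in $S$. All undecided votes state facts relative to a single center $o$.

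Suppose that two of them, $v$ and $v'$, lie in the part from $S$. Then every window of $v'$ meets a window of $v$. Otherwise $v$ would agree with $o$ on that window, and since the window is connected and has at least three candidates, $v$ and $v'$ would disagree on two pairs sharing a candidate. Given $v$, this leaves a bounded number of possibilities for $v'$. So only boundedly many undecided votes go to the part in $S$, and we can try all such sets in polynomial time. ∎

## 6 Conclusion and Future Directions

Every proper hereditary domain that allows superpolynomially many distinct votes makes it NP-hard to explain an electorate by three patterns, or to approximate the number of patterns needed. Unless P = NP, proper hereditary domains that are tractable for $k\ge3$ must therefore be small and not flexible. Among small domains, and for two patterns, finite lists of forbidden minors already express every problem in NP.

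Our hardness results do not apply to the single-crossing domain, which is small and not flexible. They also do not cover partitions whose parts come from different domains. Two further questions seem natural. Is it NP-hard, for every large proper hereditary domain and every constant $c\ge3$, to find a partition into $c$ groups when three groups are known to suffice? And is the swap distance to every such domain NP-hard to compute? A positive answer to the second question would settle the group-separable case, which Faliszewski et al. [2026] leave open.

## References

- F. Abramson and L. Harrington. Models without indiscernibles. *J. Symbolic Logic* 43, 1978.
- R. Bredereck, J. Chen, and G. Woeginger. Are there any nicely structured preference profiles nearby? *Math. Social Sciences* 79, 2016.
- M. Cygan, F. Fomin, A. Golovnev, A. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *J. ACM* 64, 2017.
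- E. Elkind and M. Lackner. On detecting nearly structured preference profiles. *AAAI*, 2014.
- G. Erdélyi, M. Lackner, and A. Pfandler. Computational aspects of nearly single-peaked electorates. *JAIR* 58, 2017.
- P. Faliszewski, J. Jabrocki, S. Kaźmierowski, K. Pekárková, Š. Schierreich, and I. Schlotter. Nearly group-separable elections. arXiv:2609.33535, 2026.
- A. Farrugia. Vertex-partitioning into fixed additive induced-hereditary properties is NP-hard. *Electron. J. Combin.* 11, 2004.
- T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
- U. Feige and S. Kogan. The hardness of approximating hereditary properties. Manuscript, 2005.
- S. Huczynska and V. Vatter. Grid classes and the Fibonacci dichotomy for restricted permutations. *Electron. J. Combin.* 13, 2006.
- F. Jaeckle, D. Peters, and E. Elkind. On recognising nearly single-crossing preferences. *AAAI*, 2018.
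- T. Kaiser and M. Klazar. On growth rates of closed permutation classes. *Electron. J. Combin.* 9(2), 2003.
- S. Kraiczy and E. Elkind. Explaining preferences by multiple patterns in voters' behavior. *IJCAI*, 2022. arXiv:2201.11195.
- R. Ladner. On the structure of polynomial time reducibility. *J. ACM* 22, 1975.
- J. Lewis and M. Yannakakis. The node-deletion problem for hereditary properties is NP-complete. *J. Comput. System Sci.* 20, 1980.
- C. Lund and M. Yannakakis. The approximation of maximum subgraph problems. *ICALP*, 1993.
- J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *J. Combin. Theory A* 22, 1977.
- Y. Yang. On the complexity of constructive control under nearly single-peaked preferences. *ECAI*, 2020.
- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
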